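# The Exact Complexity of Interior-Point Methods with Lazy Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear minimization over a convex set given by a $\nu$-self-concordant barrier, when one Hessian of the barrier costs as much as $m$ gradients. Classical path following pays $\mathcal O(m\sqrt\nu\ln\frac1\varepsilon)$. We prove that the optimal dimension-free cost of deterministic methods is
$$\Theta\Bigl(m^{2/3}\sqrt\nu\,\ln\tfrac1\varepsilon\Bigr)$$
for all $m$ up to order $\nu^{3/2}$ and all $\varepsilon\le 1/\nu$. The two bounds differ by an absolute constant. The upper bound is attained by long steps along the central path, with one Hessian per step. The lower bound allows arbitrary query points. It rests on a self-concordant chain of relative entropies, which takes $m$ gradients to traverse and can be hidden from the Hessian at a cost of only $m^{2/3}$ in function value.

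## 1 Introduction

**Motivation.** Doikov, Chayti and Jaggi (2023) showed that a stale Hessian provably lowers the total cost of Newton's method. If a Hessian costs $m$ gradients, their lazy cubic scheme saves a factor $\sqrt m$. Their analysis needs the Hessian to be Lipschitz continuous in a fixed norm.

Interior-point methods have no such norm. The Hessian of a barrier is unbounded, and it can change by a constant factor in one step. These methods typically spend most of their time forming and factorizing Hessians, so it is natural to ask how many of them can be replaced by gradients.

We settle this question for deterministic black-box methods. The best possible saving is a factor of order $m^{1/3}$. Equivalently, let $I=\sqrt\nu\ln\frac1\varepsilon$ be the classical number of Newton steps. Then a budget of $H$ Hessians requires $\Theta(I^3/H^2)$ gradients.

| Problem class | New Hessian at each step | Optimal cost | Reference |
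|---|---|---|---|
| Non-convex, Lipschitz Hessian | $m\,\varepsilon^{-3/2}$ | $m^{1/3}\varepsilon^{-3/2}$ | Chen et al. (2026); Wu et al. (2026) |
| Convex, Lipschitz Hessian | $m\,\varepsilon^{-2/7}$ | $m^{1/7}\varepsilon^{-2/7}$, up to logarithms | Zhang et al. (2026) |
| Self-concordant barrier | $m\sqrt\nu\ln\frac1\varepsilon$ | $m^{2/3}\sqrt\nu\ln\frac1\varepsilon$ | **this paper** |

*Table 1: Total cost in gradients, omitting an additive $m$.*

**Related Work.** Reusing a Jacobian goes back to Shamanskii (1967). The global bound of Doikov et al. (2023) was improved by Adil et al. (2025) and Chen et al. (2026), and Wu et al. (2026) proved a matching lower bound.

The closest work is that of Zhang et al. (2026) on convex functions with Lipschitz Hessian. They precondition a fast gradient method by a snapshot Hessian. In their hard instance, a gradient reveals one coordinate and a Hessian reveals one block. We use both principles. Their estimates and their hard function rely on a fixed norm and do not apply to barriers.

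The classical bound for general barriers is due to Nesterov and Nemirovskii (1994). For linear programming, Hessians can be updated cheaply using their explicit form (Karmarkar, 1984). Vladu (2023) gave a gradient-only method for strongly self-concordant barriers, with a dimension-dependent bound. Lower bounds such as that of Allamigeon et al. (2022) concern methods that stay near the central path. We make no such restriction.

Several of our tools are borrowed. The resisting oracle and the use of staggered offsets come from Nemirovski and Yudin (1983). The tridiagonal chain and the fast gradient method are Nesterov's (2018). Recursive regularization for making gradients small is from Allen-Zhu (2018) and Lan et al. (2023).

**Contributions.**

- We show that one Hessian and $\mathcal O(\Delta^{3/2})$ gradients replace $\sqrt\Delta$ short steps of path following (Sections 2 and 3).
- We construct a self-concordant chain of length $m$ that can be hidden at cost $m^{2/3}$ (Theorem 4.1). This construction determines the exponent.
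- We join many chains into one barrier and prove the matching lower bound (Theorem 5.2), which is our main result.

**Notation.** Let $Q\subset\mathbb R^d$ be bounded, open and convex, and let $b\neq0$. The problem is
$$b^\star=\inf_{x\in Q}\langle b,x\rangle .$$
Primes on a multivariate function denote derivatives along an arbitrary line, and dots denote the components of its direction. A *$\nu$-self-concordant barrier*, $\nu\ge1$, is a convex $C^3$ function $F$ on $Q$ that tends to $+\infty$ at the boundary and satisfies
$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\nu F''.$$
Without the second condition, the function is called *self-concordant*. We write $\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}$, denote the dual norm by $\|\cdot\|_x^*$, and set
$$D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle .$$

A method receives $b,\nu,m,\varepsilon$ and the analytic center $x_0=\arg\min F$. It must return an *$\varepsilon$-solution*, that is, a point $x\in Q$ with
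$$\langle b,x\rangle-b^\star\le\varepsilon\,(\langle b,x_0\rangle-b^\star).$$
A *gradient call* at any $x\in\mathbb R^d$ reports that $x\notin Q$ or returns $F(x)$ and $\nabla F(x)$. A *Hessian call* also returns $\nabla^2F(x)$. The *cost* of $G$ gradient calls and $H$ Hessian calls is $G+mH$, where $m\ge1$ is an integer.

The letters $c,C$ denote positive absolute constants, which may change between formulas. The symbols $\mathcal O$ and $\Theta$ hide only such constants.

## 2 Lazy Centering Steps

Under self-concordance, the Bregman distance controls the error of an old Hessian, even far outside the Dikin ellipsoid.

**Lemma 2.1.** *For all $x,y\in Q$ and $h\in\mathbb R^d$,*
$$\|x-y\|_y\le2D(x,y)+1,\qquad \|\nabla F(y)-\nabla F(x)\|_x^*\le2D(x,y)+1,$$
$$\|h\|_y\le(4D(x,y)+3)\|h\|_x .$$

Fix a snapshot point $z\in Q$ and a parameter $\Delta\ge1$. Let $f$ be $F$ plus a linear function, with minimizer $x^\star$. In the norm $\|\cdot\|_z$, the curvature of $f$ at $y$ is at most $16L(y)^2$, where
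$$L(y)=D(z,y)+\Delta .$$
One gradient call gives $L(y)$, so it can set the step size. Below, $\gamma>0$ is a sufficiently small absolute constant.

> **Algorithm 1: Centering with One Hessian**
>
> **Input:** $f$, $z$, $\nabla^2F(z)$, $\Delta$. Set $y=z$, $\mu=2^{-10}/\Delta$ and $\phi=f+\frac\mu2\|\cdot-z\|_z^2$.
>
> While $\mu\le1$, perform one *stage*:
>
> 1. Set $v=y$.
> 2. Repeat until the accepted values of $\alpha$ in this stage sum to at least $12$:
>    - Set $\alpha=\gamma\sqrt\mu/L(y)$. Halve it until $w=\frac{y+\alpha v}{1+\alpha}$ satisfies $w\in Q$ and $D(y,w)\le\frac1{20}$.
>    - Compute $g=\nabla^2F(z)^{-1}\nabla\phi(w)$.
>    - Update $y\leftarrow w-\frac{\alpha^2}{\mu}g$ and $v\leftarrow(1-\alpha)v+\alpha w-\frac\alpha\mu g$.
> 3. Update $\phi\leftarrow\phi+\frac\mu2\|\cdot-y\|_z^2$, and then $\mu\leftarrow2\mu$.
>
> **Return** $y$.

All linear systems have the same matrix, so one factorization suffices.

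**Theorem 2.2.** *Suppose that $f(z)-f(x^\star)\le3\Delta$ and $\|x^\star-z\|_z\le8\Delta$. Then Algorithm 1 makes $\mathcal O(\Delta^{3/2})$ gradient calls and returns $y\in Q$ with $\|\nabla f(y)\|_z^*\le\frac1{32}$.*

The proof needs no uniform bound on $L(y)$. Steps at which it is large are paid for by two Bregman terms that the usual analysis of the fast gradient method discards.

## 3 Global Complexity of Path Following

Let $f_t=F+t\langle b,\cdot\rangle$. We increase $t$ faster than the short-step method by a factor of order $\sqrt\Delta$, and recenter with Algorithm 1.

> **Algorithm 2: Path Following with Lazy Hessians**
>
> **Input:** $x_0$ and $\Delta\in[1,\nu]$. Set $z=x_0$ and $t=t_0=1/(4\|b\|_{x_0}^*)$.
>
> While $t<16\nu t_0/\varepsilon$, perform one *phase*:
>
> 1. Compute $\nabla^2F(z)$.
> 2. Update $t\leftarrow\bigl(1+\frac12\sqrt{\Delta/\nu}\bigr)t$.
> 3. Replace $z$ by the output of Algorithm 1 for $f_t$ with snapshot $z$.
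>
> **Return** $z$.

**Theorem 3.1.** *For $0<\varepsilon\le\frac12$, Algorithm 2 returns an $\varepsilon$-solution using*
$$H=\mathcal O\Bigl(\sqrt{\nu/\Delta}\,\ln\tfrac\nu\varepsilon\Bigr),\qquad G=\mathcal O\Bigl(\Delta\sqrt\nu\,\ln\tfrac\nu\varepsilon\Bigr).$$

The choice $\Delta=1$ gives the classical bound. Balancing $G$ against $mH$ gives a better one.

**Corollary 3.2.** *Let $m\le\nu^{3/2}$. For $\boxed{\Delta=m^{2/3}}$, the cost of Algorithm 2 is $\mathcal O\bigl(m^{2/3}\sqrt\nu\ln\frac\nu\varepsilon\bigr)$.*

## 4 A Self-Concordant Chain

From now on, $\|\cdot\|$ is the standard Euclidean norm, and
$$\Delta=m^{2/3},\qquad \kappa=\frac1{m\Delta}=m^{-5/3}.$$
For a *level* $\sigma\in\mathbb R$ and a vector $x\in\mathbb R^m$, define
$$s_j=m\sigma+j+x_j,\qquad \Omega=\{(\sigma,x):s_1,\dots,s_m>0\}.$$
A point of $\Omega$ with $x_m=0$ has $\sigma>-1$. Thus, a method cannot pass this level before it discovers the last coordinate.

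The gradient of the usual barrier $-\sum_j\ln s_j$ involves all coordinates at once. We replace it by a sum of symmetrized relative entropies:
$$E(\sigma,x)=\sum_{j=2}^m(x_j-x_{j-1})\ln\frac{s_j}{s_{j-1}+1}\ \ge0 .$$
A term has zero gradient when $x_j=x_{j-1}$, so information travels one coordinate per call. The individual terms are not self-concordant. However, the unit offsets let the curvature of $E-\ln s_1$ control every ratio $\dot s_j/s_j$, with a constant independent of $m$.

To hide the chain at high levels, we first reduce its weight from order $1$ to order $1/\Delta$. Define
$$q(\xi)=\max_{0<p<1}\{p\xi+\ln p+\ln(1-p)\},\qquad \omega(y)=\max_{\|g\|<1}\{\langle g,y\rangle+\ln(1-\|g\|^2)\},$$
where $y$ may have any dimension, and set
$$\Psi(\sigma,x)=q\bigl(E-\Delta(\sigma-1)\bigr)+\frac{\Delta}{m^2}\sum_{j=1}^m\frac{x_j^2}{s_j}-\ln\frac{s_1}m+\omega(\sigma).\tag{1}$$
The second term preserves self-concordance when the weight $q'$ is small.

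For $\sigma\ge2$, the curvature of $\Psi$ in $x$ at $x=0$ is $\mathcal O(\kappa)$. It can therefore be covered by a multiple of $\omega(\sqrt\kappa x)$. Passing the level $-1$ takes a vector of length of order $m^{3/2}$, where this cover has value of order $m/\sqrt\Delta$. Reducing the weight costs order $\Delta$. The two costs agree at $\Delta=m^{2/3}$.

**Theorem 4.1.** *For every $m\ge1$ there is a smooth convex function $\Phi$ on $\Omega$, tending to $+\infty$ at the boundary, with the following properties.*

*(a) $|\Phi'''|\le C(\Phi'')^{3/2}$.*

*(b) If $x_j=\dots=x_m=0$, then $\partial\Phi/\partial x_i=0$ for all $i>j$.*

*(c) There are $\bar\kappa>0$ and a function $\psi$ such that, at every point $(\sigma,0)$ with $\sigma>3$, the functions $\Phi$ and $\psi(\sigma)+\bar\kappa\|x\|^2$ have the same value, gradient and Hessian.*

*(d) $\Phi(\sigma,x)\ge\sqrt\kappa\|x\|-C\Delta(1+|\sigma|)$, and $\min_x\Phi(\sigma,x)\le C\Delta(1+|\sigma|)$ for every $\sigma\in\mathbb R$.*

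## 5 Lower Complexity Bound

We now place $N$ chains at geometrically decreasing values of a scalar objective $\lambda$. For a matrix $U$ with $m$ orthonormal columns, let
$$\Phi_U(\sigma,y)=\Phi(\sigma,U^\top y)+\bar\kappa\|y-UU^\top y\|^2 .$$
Fix a real number $n\ge1$ and such matrices $U_1,\dots,U_N$. Define
$$\lambda_k=e^{-k/n},\qquad \sigma_k(\lambda)=10n\,\frac{\lambda-\lambda_k}{\lambda+\lambda_k},\qquad A=n^2\Delta .$$
Let $\varphi(\sigma)=\min_x\Phi(\sigma,x)$, and let $\ell$ be the affine function that agrees with $\varphi$ at $\pm10n$. For $\lambda>0$ and $y=(y_1,\dots,y_N)$, set
$$P_k(\lambda,y_k)=\frac{\lambda+\lambda_k}{\sqrt{\lambda_k}}\Bigl[\Phi_{U_k}\Bigl(\sigma_k(\lambda),\frac{y_k}{\lambda+\lambda_k}\Bigr)-\ell(\sigma_k(\lambda))\Bigr],$$
$$\Gamma=\sqrt\lambda-\frac1A\sum_{k=1}^NP_k,\qquad F_0=-A\bigl[\ln\Gamma+\ln\lambda+\ln(\Lambda-\lambda)\bigr].\tag{2}$$
Here $\Phi=+\infty$ outside $\Omega$, and the feasible set is $Q=\{0<\lambda<\Lambda,\ \Gamma>0\}$. The weights in $P_k$ make the barrier parameter independent of the number of chains.

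**Lemma 5.1.** *There are absolute constants $C,C_0\ge1$ and a number $\Lambda\in(1,2]$, independent of $U_1,\dots,U_N$, such that $CF_0$ is a $C_0A$-self-concordant barrier for the bounded set $Q$. Its analytic center is $(1,0)$, and $\inf_Q\lambda=0$.*

While one chain is unfinished, all later chains stay hidden. Finishing a chain takes one Hessian or $m$ gradients, and about $n$ chains must be finished to divide $\lambda$ by $e$. This leads to the main theorem.

**Theorem 5.2.** *Let $m\ge1$, $\nu\ge C_0m^{2/3}$ and $0<\varepsilon\le e^{-4}$. For every deterministic method there is a problem with a $\nu$-self-concordant barrier, in dimension $\mathcal O(m^{1/3}\nu\ln^2\frac1\varepsilon)$, on which finding an $\varepsilon$-solution requires*
$$\boxed{\,G+mH\ \ge\ \frac{1}{2\sqrt{C_0}}\;m^{2/3}\sqrt\nu\,\ln\frac1\varepsilon\,}$$

For $m=1$, this says that the classical iteration bound is optimal in our oracle model. For general $m$, it matches Section 3.

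**Corollary 5.3.** *Let $0<\varepsilon\le\min\{1/\nu,e^{-4}\}$ and $I=\sqrt\nu\ln\frac1\varepsilon$. Consider deterministic methods that work in every dimension.*

1. *If $\nu\ge C_0m^{2/3}$, the optimal worst-case cost is $\Theta(m^{2/3}I)$.*
2. *If at most $H$ Hessian calls are allowed, where $C\ln\frac1\varepsilon\le H\le I/C$, the optimal worst-case number of gradient calls is $\Theta(I^3/H^2)$.*

## 6 Discussion

**Conclusions.** Lazy Hessians speed up black-box interior-point methods by a factor of order $m^{1/3}$, and no deterministic strategy does better in high dimension. This includes quasi-Newton updates, adaptive refresh rules and methods that leave the central path. In particular, the saving of $\sqrt m$ that is available under a Lipschitz Hessian is impossible for general barriers.

**Directions for Future Work.** The lower bound uses exact orthogonality to past queries, so it does not cover randomized methods. It also treats $m$ as a price independent of $d$. Some restriction on the dimension is unavoidable, since cutting-plane methods need few calls when $d$ is small. Finally, our barrier is built to be hard,, and the standard barriers of conic programming may admit a smaller exponent.

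---

# Supplementary Material

We use the following facts about self-concordant functions (Nesterov, 2018, Chapter 5). Let $r=\|y-x\|_x$. If both points are in the domain, then
$$D(y,x)\ge r-\ln(1+r),\qquad \|y-x\|_y\ge \frac r{1+r}.\tag{3}$$
If $x$ is in the domain and $r<1$, then $y$ is in the domain, and
$$D(y,x)\le-r-\ln(1-r),\qquad (1-r)\|h\|_x\le\|h\|_y\le\frac{\|h\|_x}{1-r}.\tag{4}$$
In particular, $D(y,x)\le r^2$ when $r\le\frac12$.

The Legendre transform of a self-concordant function with bounded domain is self-concordant on the whole space. For a $\nu$-self-concordant barrier, the minimizer $x(t)$ of $f_t$ satisfies $\langle b,x(t)\rangle-b^\star\le\nu/t$.

We also use the identity
$$D(u,y)=D(u,x)+D(x,y)+\langle\nabla F(x)-\nabla F(y),u-x\rangle.\tag{5}$$

## A Proofs for Section 2

**Proof of Lemma 2.1.** The first bound follows from (3), because $r-\ln(1+r)\ge(r-1)/2$.

Let $\|h\|_x=\frac12$. Then $x\pm h\in Q$ and $D(x\pm h,x)\le\frac14$. By (5),
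$$0\le D(x\pm h,y)\le D(x,y)+\tfrac14\pm\langle\nabla F(x)-\nabla F(y),h\rangle .$$
This proves the second bound. Adding the two upper estimates and using the first bound, we get
$$2\|h\|_y\le\|x+h-y\|_y+\|x-h-y\|_y\le4D(x,y)+3.\qquad\square$$

In the rest of this section, we use coordinates in which $\nabla^2F(z)$ is the identity, and we write $\|\cdot\|=\|\cdot\|_z$.

**Lemma A.1.** *Consider a stage of Algorithm 1, and let $y^\star$ minimize its objective $\phi$. Suppose that*
$$\|y^\star-z\|\le11\Delta,\qquad D(z,y^\star)\le4\Delta .$$
*Let $0<\eta\le\min\{\Delta,1/\mu\}$, and suppose that the stage starts with $\phi(y)-\phi(y^\star)\le2^{13}\eta$. Then it ends with $\phi(y)-\phi(y^\star)\le\eta$, after $\mathcal O\bigl(\Delta/\sqrt\mu+\eta\ln(2+\eta)\bigr)$ gradient calls.*

*Proof.* We compare the iterates with a point slightly shifted towards $z$. Set
$$\theta=\frac{\eta}{40\Delta},\qquad u=(1-\theta)y^\star+\theta z,\qquad W=\phi(y)-\phi(y^\star)+\frac\mu2\|v-u\|^2 .$$
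Since $\mu\eta\le1$, we have $\mu\|u-y^\star\|^2\le\eta/10$. Hence,
$$\phi(u)-\phi(y^\star)=D(u,y^\star)+\tfrac\mu2\|u-y^\star\|^2\le4\theta\Delta+\tfrac\eta{20}=\tfrac{3\eta}{20}.\tag{6}$$
For any $w\in Q$, the function $D(\cdot,w)-D(\cdot,y^\star)$ is affine and is nonnegative at $y^\star$. Evaluating it at $u$ gives
$$D(u,w)\ge\theta\bigl(D(z,w)-4\Delta\bigr)=\theta L(w)-\tfrac\eta8.\tag{7}$$
By strong convexity, initially $W\le2^{15}\eta$. Assume this bound at the current iteration. Then $y$, $v$ and $w$ lie within $C\sqrt{\eta/\mu}$ of $y^\star$.

*The gradient step.* The accepted point has $D(y,w)\le\frac1{20}$, so $\|y-w\|_w\le\frac12$ by (3). From (4) and Lemma 2.1,
$$\|h\|_w\le8L(y)\|h\|,\qquad \|\nabla F(w)-\nabla F(y)\|_w^*\le2,\qquad D(w,y)\le1 .$$
Then (5) and Lemma 2.1 give $D(z,y)\le5D(z,w)+3$. Thus $L(y)\le5L(w)$.

To bound $g=\nabla\phi(w)-\nabla\phi(y^\star)$, compare $\nabla F$ successively at $w,y,z,y^\star$:
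$$\|g\|\le16L(y)+2L(y)+9\Delta+\mu\|w-y^\star\|\le CL(y).$$
Since $\alpha^2/\mu\le\gamma^2/L(y)^2$, the new point $y^+=w-\frac{\alpha^2}\mu g$ satisfies $\|y^+-w\|_w\le C\gamma^2$. The constant does not depend on $\gamma$. For small $\gamma$, we therefore have $\alpha\le\frac12$, $y^+\in Q$ and, by (4),
$$\phi(y^+)\le\phi(w)-\frac{\alpha^2}\mu(1-65\gamma^2)\|g\|^2\le\phi(w)-\frac{\alpha^2}{2\mu}\|g\|^2 .$$

*The potential.* Convexity of the squared norm and the identity $\alpha(v-w)=w-y$ give
$$\begin{aligned}\tfrac\mu2\|v^+-u\|^2\le{}&(1-\alpha)\bigl[\tfrac\mu2\|v-u\|^2+\langle g,y-w\rangle\bigr]\\&+\alpha\bigl[\tfrac\mu2\|u-w\|^2+\langle g,u-w\rangle\bigr]+\tfrac{\alpha^2}{2\mu}\|g\|^2 .\end{aligned}$$
We add the last two inequalities and then apply (6) and (7):
$$\begin{aligned}W^+&\le(1-\alpha)\bigl[W-D(y,w)\bigr]+\alpha\bigl[\phi(u)-\phi(y^\star)-D(u,w)\bigr]\\&\le(1-\alpha)W+\tfrac{\alpha\eta}2-\tfrac12D(y,w)-\tfrac15\alpha\theta L(y).\end{aligned}\tag{8}$$
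Hence the bound $W\le2^{15}\eta$ persists. Once $\sum\alpha\ge12$, we have $W\le\frac\eta2+2^{15}e^{-12}\eta\le\eta$.

*The number of calls.* Throughout the stage, $\sum\alpha\le13$. So the last two terms subtracted in (8) have total sum $\mathcal O(\eta)$.

An iteration without halving has $\alpha\theta L(y)=\gamma\theta\sqrt\mu$. There are thus $\mathcal O(\Delta/\sqrt\mu)$ such iterations.

By (4), the test succeeds whenever $\|w-y\|_y\le\frac15$. At the first trial,
$$\|w-y\|_y\le4\alpha L(y)\|v-y\|\le C\sqrt\eta .$$
Hence an iteration needs $\mathcal O(\ln(2+\eta))$ trials. If a halving occurs, the accepted point has $\|w-y\|_y\ge\frac1{10}$, and so $D(y,w)\ge c$ by (3). There are thus $\mathcal O(\eta)$ such iterations. $\square$

**Proof of Theorem 2.2.** Number the stages by $i\ge0$. Let $\phi_i$ be the objective of stage $i$, $y_i^\star$ its minimizer and $y_i$ its output. Put
$$\mu_i=\frac{2^{i-10}}\Delta,\qquad r_i=8^{-i}\Delta,\qquad \eta_i=\frac{\mu_ir_i^2}2=2^{-11}32^{-i}\Delta .$$
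We prove $\phi_i(y_i)-\phi_i(y_i^\star)\le\eta_i$ by induction.

Assume this for all $j<i$. Since $\phi_{j+1}\ge\phi_j$ with equality at $y_j$, the point $y_j$ is also $\eta_j$-optimal for $\phi_{j+1}$. So it lies within $r_j$ of both $y_j^\star$ and $y_{j+1}^\star$. Consequently, $\|y_j-y_i^\star\|\le2r_j$.

Also, $\phi_0(y_0^\star)\le\phi_0(x^\star)$ implies $\|y_0^\star-z\|\le\|x^\star-z\|\le8\Delta$. Hence $\|y_i^\star-z\|\le11\Delta$. The optimality condition for $\phi_i$ now gives
$$\|\nabla f(y_i^\star)\|\le11\mu_0\Delta+2\sum_{j<i}\mu_jr_j\le\tfrac1{64}.$$
It follows that $D(z,y_i^\star)\le3\Delta+\frac{11}{64}\Delta\le4\Delta$.

The initial error of the stage is at most $3\Delta\le2^{13}\eta_0$ if $i=0$, and at most $32\eta_i$ otherwise. Lemma A.1 completes the induction.

At the last stage, $2^i>2^9\Delta$, so $r_i<2^{-27}\Delta^{-2}$. Lemma 2.1 gives $\|h\|_{y_i^\star}\le19\Delta\|h\|$. By (4),
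$$\|\nabla f(y_i)-\nabla f(y_i^\star)\|\le4(19\Delta)^2r_i\le\tfrac1{64}.$$
This proves the accuracy claim. The number of calls is
$$\sum_i\mathcal O\bigl(2^{-i/2}\Delta^{3/2}+32^{-i}\Delta\ln(2+\Delta)\bigr)=\mathcal O(\Delta^{3/2}).\qquad\square$$

## B Proofs for Section 3

**Proof of Theorem 3.1.** Let $f_t^\star=\min f_t$ and $\delta_t=f_t-f_t^\star$. We maintain the invariant
$$\delta_t(z)\le\Delta,\qquad \|u-z\|_z\le4(\delta_t(u)+\Delta)\quad\text{for all }u\in Q.\tag{9}$$

*Initialization.* At the start, $\|\nabla f_t(z)\|_z^*=\frac14$. Lemma 2.1 gives $\|u-z\|_z\le2\delta_t(u)+\frac12\|u-z\|_z+1$, that is, $\|u-z\|_z\le4\delta_t(u)+2$. Taking $u=x(t)$ and using convexity, we get $\delta_t(z)\le\frac12$. Thus (9) holds.

*Changing $t$.* Differentiating the equation $\nabla F(x(t))=-tb$ yields
$$\frac{d^2}{dt^2}f_t^\star=-\bigl(\|b\|_{x(t)}^*\bigr)^2\ge-\frac\nu{t^2}.$$
Since $f_t$ is affine in $t$, it follows that for $0<\tau<s$,
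$$\delta_{s+\tau}+\delta_{s-\tau}\le2\delta_s+\frac{\nu\tau^2}{(s-\tau)^2}.$$
Let $t^+$ be the updated parameter, and write $\delta=\delta_{t^+}$. Taking $\tau=t^+-t$ and $s\in\{t,t^+\}$ gives $\delta\le2\delta_t+\Delta$ and $\delta_t\le2\delta+\Delta$. Therefore,
$$\delta(z)\le3\Delta,\qquad\|u-z\|_z\le8(\delta(u)+\Delta).\tag{10}$$

*Recentering.* By (10), Theorem 2.2 applies. Its output $y$ satisfies
$$\delta(y)\le\tfrac1{32}\|y-x(t^+)\|_z\le\tfrac14(\delta(y)+2\Delta),$$
so $\delta(y)\le\Delta$. Moreover, for every $u\in Q$,
$$D(u,y)\le\delta(u)+\tfrac1{32}\|u-y\|_z\le\tfrac54\delta(u)+\tfrac34\Delta .$$
By Lemma 2.1, the pair $(t^+,y)$ satisfies (9).

*Termination.* For the final pair $(t,z)$,
$$\tfrac t2\langle b,z\rangle=f_t(z)-f_{t/2}(z)\le f_t^\star+\Delta-f_{t/2}^\star\le\tfrac t2\langle b,x(t/2)\rangle+\Delta .$$
Hence $\langle b,z\rangle-b^\star\le4\nu/t\le\varepsilon\|b\|_{x_0}^*$. The open Dikin ellipsoid at $x_0$ lies in $Q$, so $\|b\|_{x_0}^*\le\langle b,x_0\rangle-b^\star$. Thus $z$ is an $\varepsilon$-solution.

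There are $\mathcal O(\sqrt{\nu/\Delta}\ln\frac\nu\varepsilon)$ phases. Each uses one Hessian and $\mathcal O(\Delta^{3/2})$ gradients. $\square$

## C Proofs for Section 4

The functions $q$ and $\omega$ are Legendre transforms of self-concordant barriers, so they are self-concordant.

The derivative $p=q'(\xi)$ solves $\xi=\frac1{1-p}-\frac1p$. This gives
$$q''\le p^2,\qquad p\ge\tfrac12\ \text{ if }\xi\ge0,\qquad |\xi|\le\tfrac1p\le|\xi|+2\ \text{ if }\xi\le0 .$$
Directly from the definition, $\frac\xi2-2\le q(\xi)\le\max\{\xi,0\}$.

Next, $\nabla\omega(y)=y/(1+\sqrt{1+\|y\|^2})$. Hence $\nabla^2\omega(0)$ is half the identity, and
$$\max\Bigl\{0,\frac{\|y\|}2-1\Bigr\}\le\omega(y)\le\|y\|,\qquad \omega''\ge\frac{\|\dot y\|^2}{2(1+\|y\|^2)}.$$
In one dimension, we also have $\omega''\le\dot y^2/(1+y^2)$.

### C.1 Self-concordance of the chain

Fix a direction $(\dot\sigma,\dot x)$, and denote
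$$u_j=\frac{\dot s_j}{s_j},\qquad a_j=s_{j-1}+1,\qquad e_j=u_j-\Bigl(1-\frac1{a_j}\Bigr)u_{j-1}.$$
Note that $x_j-x_{j-1}=s_j-a_j$.

For positive affine functions $a$ and $s$, put $w=\dot a/a$ and $u=\dot s/s$. Differentiation gives
$$\Bigl(a\ln\frac as\Bigr)''=a(u-w)^2,\qquad\Bigl(a\ln\frac as\Bigr)'''=-a(u-w)^2(w+2u).$$
The $j$th term of $E$ equals $a_j\ln(a_j/s_j)+s_j\ln(s_j/a_j)$. Hence,
$$E''=\sum_{j\ge2}(a_j+s_j)e_j^2,\qquad|E'''|\le3\max_j|u_j|\;E''.\tag{11}$$
Similarly, the second term $B$ of (1) satisfies
$$B''=\frac{2\Delta}{m^2}\sum_j\frac{\bigl((m\sigma+j)u_j-m\dot\sigma\bigr)^2}{s_j},\qquad|B'''|\le3\max_j|u_j|\;B''.\tag{12}$$
With $\xi=E-\Delta(\sigma-1)$ and $p=q'(\xi)$, we obtain a sum of nonnegative terms:
$$\Psi''=pE''+q''(\xi)(\xi')^2+B''+u_1^2+[\omega(\sigma)]''.\tag{13}$$

**Lemma C.1.** *On $\Omega$, we have $\max_j|u_j|\le4\sqrt{\Psi''}$.*

*Proof.* First let $\sigma\le1$. Then $\xi\ge0$ and $p\ge\frac12$. By convexity of the square,
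$$u_j^2=\Bigl[\Bigl(1-\frac1{a_j}\Bigr)u_{j-1}+\frac1{a_j}\,a_je_j\Bigr]^2\le u_{j-1}^2+a_je_j^2 .$$
Summing gives $u_j^2\le u_1^2+E''\le2\Psi''$.

Now let $\sigma\ge1$, and put $S=2\Delta\sigma^2$. Since $\xi\ge-\Delta(\sigma-1)$, we have $1/p\le S$. Define
$$\zeta_j=\max\Bigl\{|u_j|-\frac{|\dot\sigma|}\sigma,\,0\Bigr\},\qquad Y=S\sum_j\frac{\zeta_j^2}{s_j}.$$
Then $Y\le B''$ by (12), and $\zeta_j\le\zeta_{j-1}+|e_j|$.

If $s_j\le S$, then $\zeta_j^2\le Y$. If $s_j>S$ and $j\ge2$, Young's inequality gives
$$\zeta_j^2\le\Bigl(1+\frac S{a_j}\Bigr)\zeta_{j-1}^2+\Bigl(1+\frac{a_j}S\Bigr)e_j^2\le\zeta_{j-1}^2+\frac{S\zeta_{j-1}^2}{s_{j-1}}+p(a_j+s_j)e_j^2 .$$
Apply this bound backwards from $j$, until reaching an index $i$ with $s_i\le S$ or $i=1$. We get
$$\zeta_j^2\le\max\{Y,u_1^2\}+Y+pE''\le2\Psi''.$$
Finally, $\dot\sigma^2/\sigma^2\le4[\omega(\sigma)]''\le4\Psi''$. Hence $|u_j|\le(\sqrt2+2)\sqrt{\Psi''}$. $\square$

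The third derivative of the first term of (1) is
$$pE'''+3q''(\xi)\xi'E''+q'''(\xi)(\xi')^3 .$$
Since $q''\le p^2$, the middle summand is at most $3\sqrt{q''(\xi)}\,|\xi'|\,pE''\le3(\Psi'')^{3/2}$ in absolute value. By (11), (12) and Lemma C.1, $|pE'''+B'''|\le12(\Psi'')^{3/2}$. The remaining three contributions, from $q'''$, $-\ln s_1$ and $\omega$, are each at most $2(\Psi'')^{3/2}$. Thus,
$$|\Psi'''|\le21(\Psi'')^{3/2}.\tag{14}$$

Every term of (1) is bounded below on bounded sets. If $s_1\to0$, the logarithmic term tends to $+\infty$. If $s_j\to0$ for some $j\ge2$, then $E\to+\infty$, because $a_j\ge1$. So $\Psi$ tends to $+\infty$ at the boundary of $\Omega$, and a constant multiple of $\Psi$ is self-concordant.

### C.2 Hiding the chain

For $\sigma\ge2$, measure directions by
$$\mathcal N^2=\dot\sigma^2/\sigma^2+\kappa\|\dot x\|^2 .$$
At $(\sigma,0)$, we have $E=E'=0$, $s_j\ge2m$, $e_j=(\dot x_j-\dot x_{j-1})/s_j$ and $p\le1/(\Delta(\sigma-1))$. The five terms of (13) are therefore at most
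$$4\kappa\|\dot x\|^2,\qquad\frac{4\dot\sigma^2}{\sigma^2},\qquad\kappa\|\dot x\|^2,\qquad\frac{2\dot\sigma^2}{\sigma^2}+\kappa\|\dot x\|^2,\qquad\frac{\dot\sigma^2}{\sigma^2},$$
respectively. Hence $\Psi''\le7\mathcal N^2$ at this point. Also, $\|\nabla_x\Psi(\sigma,0)\|=1/s_1\le\sqrt\kappa$.

By (4) and (14), there is an absolute constant $\rho\in(0,1)$ such that the cylinder
$$Z=\{\sigma\ge2,\ \sqrt\kappa\|x\|\le\rho\}$$
lies in $\Omega$, and $\Psi''\le28\mathcal N^2$ on $Z$.

Let $R(\sigma,x)=\Psi(\sigma,x)-\Psi(\sigma,0)$. On $Z$, its directional derivatives satisfy
$$|R^{(i)}|\le C\mathcal N^i,\qquad i=0,1,2,3.\tag{15}$$
For $i=2,3$, this follows from the Hessian bound and (14). For $i=0,1$, integrate the Hessian bound along the segment from $(\sigma,0)$ to $(\sigma,x)$, and use the bound on $\nabla_x\Psi(\sigma,0)$.

Choose fixed smooth functions $\chi_1,\chi_2$ so that $\chi=\chi_1(\sigma)\chi_2(\kappa\|x\|^2)$ is supported in the interior of $Z$, and equals $1$ when $\sigma\ge3$ and $\sqrt\kappa\|x\|\le\rho/2$. Since $\chi_1$ varies only on $[2,3]$, the function $\chi$ also satisfies (15). By the product rule, so does $\chi R$. Extend $\chi R$ by zero outside $Z$, and define
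$$\Xi=\omega(\sigma)+\omega(\sqrt\kappa x),\qquad\boxed{\Phi=\Psi-\chi R+K\,\Xi}$$
where $K\ge4$ is a large absolute constant.

**Proof of Theorem 4.1.** The function $\chi R$ is bounded, so $\Phi$ inherits the boundary behavior of $\Psi$.

(a) On $Z$, we have $\Xi''\ge\mathcal N^2/4$. Hence $|(\chi R)''|\le C\Xi''$ and $|(\chi R)'''|\le C(\Xi'')^{3/2}$ on all of $\Omega$. For large $K$, this gives $\Phi''\ge\Psi''+\Xi''$. So $\Phi$ is convex, and (a) follows from (14) and the self-concordance of $\Xi$.

(b) For $i>j$, every term of $E$ that contains $x_i$ has equal adjacent coordinates, so its gradient vanishes. The gradient of $x_i^2/s_i$ vanishes as well. The term $\ln s_1$ does not contain $x_i$. All other dependence on $x$ is through $\|x\|^2$.

(c) Near such a point, $\Phi=\Psi(\sigma,0)+K\Xi$. Take $\psi(\sigma)=\Psi(\sigma,0)+K\omega(\sigma)$ and $\bar\kappa=K\kappa/4$.

(d) The lower bound follows from $B\ge0$, $|\chi R|\le C$ and
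$$q(\xi)\ge-\tfrac\Delta2|\sigma|-2,\qquad-\ln\tfrac{s_1}m\ge-|\sigma|-\sqrt\kappa\|x\|,\qquad K\Xi\ge2\sqrt\kappa\|x\|-4 .$$
For the upper bound, take $x_j=2m(1+|\sigma|)$ for all $j$. Then $s_j\ge m(1+|\sigma|)$ and $E=0$. Moreover,
$$B\le4\Delta(1+|\sigma|),\qquad\sqrt\kappa\|x\|=2\Delta(1+|\sigma|).$$
Thus every term of $\Phi$ is at most $C\Delta(1+|\sigma|)$. $\square$

## D Proofs for Section 5

Put $\tau_k=n\ln(\lambda/\lambda_k)=k+n\ln\lambda$, so that $\sigma_k=10n\tanh(\tau_k/(2n))$. We have $n\tanh(a/n)\ge\tanh a$ for $a\ge0$. Since $10\tanh\frac18>1$ and $10\tanh\frac38>3$, it follows that
$$\sigma_k>-1\ \Longrightarrow\ \tau_k>-\tfrac14\ \Longrightarrow\ \sigma_l>3\ \text{ for all }l>k.\tag{16}$$
Likewise, $\lambda\ge1$ implies $\sigma_k>3$ for all $k\ge1$.

The function $\Phi_U$ satisfies the inequality of Theorem 4.1(a), and $\min_y\Phi_U(\sigma,y)=\varphi(\sigma)$. Part (c) of that theorem gives the following property.

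**(H)** *If $\sigma>3$ and $U^\top y=0$, then $\Phi_U$ has the same value, gradient and Hessian at $(\sigma,y)$ as $\psi(\sigma)+\bar\kappa\|y\|^2$. In particular, these do not depend on $U$.*

### D.1 Proof of Lemma 5.1

Both $\lambda+\lambda_k$ and $(\lambda+\lambda_k)\sigma_k(\lambda)$ are affine in $\lambda$. So $P_k$ is a perspective of a convex function, composed with an affine map. Hence $\Gamma$ is concave and $Q$ is convex.

*The size of $\Gamma$.* The function $\varphi$ is convex, and $|\varphi(\sigma)|\le C\Delta(1+|\sigma|)$ on $\mathbb R$. Therefore it is $C\Delta$-Lipschitz, and
$$0\le\ell(\sigma)-\varphi(\sigma)\le C\Delta(10n-|\sigma|)\qquad\text{for }|\sigma|\le10n .$$
Since $10n-|\sigma_k|=20n\min\{\lambda,\lambda_k\}/(\lambda+\lambda_k)$, we obtain
$$0\le-\min_{y_k}P_k\le Cn\Delta\sqrt\lambda\;e^{-|\tau_k|/(2n)}.$$
The numbers $\tau_k$ have unit spacing, so the exponentials sum to $\mathcal O(n)$. Consequently, for all $\lambda>0$,
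$$\sqrt\lambda\le\max_y\Gamma(\lambda,y)\le C\sqrt\lambda.\tag{17}$$

The first inequality shows that $\inf_Q\lambda=0$. Each $P_k$ is bounded below and coercive in $y_k$, uniformly for $\lambda\in(0,2]$, so $Q$ is bounded. Each $P_k$ is also continuous as an extended-valued function. Thus $Q$ is open, and $F_0\to+\infty$ at its boundary.

*Self-concordance.* Each of the three terms of $F_0$ is $-A$ times the logarithm of a concave function. Hence $(F_0')^2\le3AF_0''$. For the same reason,
$$F_0''\ge A\Bigl(\frac{\Gamma'}\Gamma\Bigr)^2+A\frac{|\Gamma''|}\Gamma+A\frac{\dot\lambda^2}{\lambda^2},\qquad A|\Gamma''|=A|(\sqrt\lambda)''|+\sum_kP_k''.\tag{18}$$

Let $\beta_k=(\lambda+\lambda_k)/\sqrt{\lambda_k}$, and let $h$ be the derivative of the argument of $\Phi_{U_k}$ along the chosen line. Then $h'=-2\dot\lambda h/(\lambda+\lambda_k)$, which gives
$$P_k''=\beta_k\nabla^2\Phi_{U_k}[h,h],\qquad P_k'''=\beta_k\nabla^3\Phi_{U_k}[h,h,h]-\frac{3\dot\lambda}{\lambda+\lambda_k}P_k''.$$
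By (17), $\beta_k\ge2\sqrt\lambda\ge c\,\Gamma$. Thus Theorem 4.1(a) yields
$$\frac{|P_k'''|}\Gamma\le C\Bigl(\frac{P_k''}\Gamma\Bigr)^{3/2}+3\frac{|\dot\lambda|}\lambda\,\frac{P_k''}\Gamma .$$
We also have $|(\sqrt\lambda)'''|=\frac32\frac{|\dot\lambda|}\lambda|(\sqrt\lambda)''|$. Summing, and using (18) and $A\ge1$, we get $A|\Gamma'''|/\Gamma\le C(F_0'')^{3/2}$.

Now,
$$(-A\ln\Gamma)'''=-A\frac{\Gamma'''}\Gamma+3A\frac{\Gamma'\Gamma''}{\Gamma^2}-2A\Bigl(\frac{\Gamma'}\Gamma\Bigr)^3 .$$
By (18), the last two terms are also $\mathcal O((F_0'')^{3/2})$. The other two logarithms in (2) are self-concordant. Hence $|F_0'''|\le C(F_0'')^{3/2}$, and a constant multiple of $F_0$ is a barrier with parameter $\mathcal O(A)$.

*The center.* For $\lambda\ge1$, property (H) gives $\nabla_y\Gamma(\lambda,0)=0$. By (17), the concave function $\Gamma(\cdot,0)$ is then positive on $[1,\infty)$. So it is nondecreasing there, and
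$$\varsigma=\partial_\lambda\Gamma(1,0)/\Gamma(1,0)\ge0 .$$
By (H), this number does not depend on the matrices. Choose $\Lambda=1+1/(1+\varsigma)$. Then $\nabla F_0(1,0)=0$. $\square$

### D.2 Proof of Theorem 5.2

Choose
$$n=\sqrt{\frac{\nu}{C_0\Delta}}\ge1,\qquad N=\Bigl\lfloor n\ln\frac1\varepsilon\Bigr\rfloor-1\ge\frac n2\ln\frac1\varepsilon .$$
Let each block $y_k$ have dimension $(N+1)m$. The total dimension is then $\mathcal O(m^{1/3}\nu\ln^2\frac1\varepsilon)$.

For any matrices $U_k$, Lemma 5.1 gives a $\nu$-self-concordant barrier with center $(1,0)$. The objective is $\lambda$, so an $\varepsilon$-solution is a point of $Q$ with $\lambda\le\varepsilon$.

*The resisting oracle.* We fix the columns of $U_1,U_2,\dots$ in order, as the method runs. Given a query, let $U_k$ be the first incomplete matrix, and let $j$ be the index of its first unfixed column.

- At a gradient call, we fix column $j$ of $U_k$.
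- At a Hessian call, we fix all remaining columns of $U_k$.

Whenever a column of any matrix $U_l$ is fixed, we choose a unit vector orthogonal to its earlier columns and to the $l$th blocks of all queries so far. This includes the current query. The block dimension permits such a choice for up to $Nm$ queries.

*The answer depends only on fixed columns.* For any completion of the matrices that follows this rule, the current query satisfies
$$(U_k^\top y_k)_i=0\ \text{ for }i\ge j,\qquad U_l^\top y_l=0\ \text{ for }l>k .$$
If $\lambda\notin(0,\Lambda)$, the query is outside $Q$. The same holds if $\sigma_k(\lambda)\le-1$, because the last coordinate of chain $k$ is zero.

Otherwise, consider the three kinds of blocks.

- For $l<k$, the function $P_l$ is completely specified.
- For $l>k$, the value, gradient and Hessian of $P_l$ at the query do not depend on $U_l$, by (16) and (H).
- For $l=k$, the value of $P_k$ is determined by the first $j-1$ columns. If it is finite, the gradient is determined by the first $j$ columns, by Theorem 4.1(b). At a Hessian call, all of $U_k$ is specified.

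Thus membership in $Q$ and all requested derivatives are determined by the fixed columns.

*Counting.* After $G$ gradient calls and $H$ Hessian calls, at most $G+mH$ columns are fixed. If the method requests a call that brings its cost to $Nm$ or more, we complete the matrices by the same rule. On the resulting problem, its cost is at least $Nm$.

Otherwise, it stops with cost below $Nm$, and the last column of $U_N$ is still free. We treat the output as one more query and complete the matrices. If the output lies in $Q$, then $\sigma_N(\lambda)>-1$. By (16),
$$\lambda>e^{-(N+1)/n}\ge\varepsilon,$$
so the output is not an $\varepsilon$-solution.

Hence, finding an $\varepsilon$-solution requires
$$G+mH\ge Nm\ge\frac{1}{2\sqrt{C_0}}\,m^{2/3}\sqrt\nu\,\ln\frac1\varepsilon.\qquad\square$$

### D.3 Proof of Corollary 5.3

Since $\varepsilon\le1/\nu$, we have $\ln\frac\nu\varepsilon\le2\ln\frac1\varepsilon$. Part 1 follows from Corollary 3.2 and Theorem 5.2.

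For the upper bound in part 2, apply Theorem 3.1 with $\Delta=(C_1I/H)^2$, where $C_1$ is a large absolute constant. If the constant $C$ in the corollary is large enough, then $\Delta\in[1,\nu]$. The method then uses at most $H$ Hessians and $\mathcal O(I^3/H^2)$ gradients.

For the lower bound, let $c_0=1/(2\sqrt{C_0})$ and $m=\lfloor(c_0I/(2H))^3\rfloor$. For large $C$, we have $m\ge1$ and $C_0m^{2/3}\le\nu$. Moreover, $mH\le\frac{c_0}2m^{2/3}I$. Theorem 5.2 therefore gives
$$G\ge\frac{c_0}2\,m^{2/3}I\ge c\,\frac{I^3}{H^2}.\qquad\square$$
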